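# The Exact Position of Persistent Homology in the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballester and Rieck proved that persistent homology is at least as expressive as the $k$-dimensional folklore Weisfeiler–Leman test ($k$-FWL), and asked when it is strictly more expressive. We answer this for every $k$, every dimension $D$ of the filtered complex, and every coefficient field. A filtration computed from $k$-FWL colours can be strictly more expressive than $k$-FWL if and only if $2D>k$, or $D\ge2$ and the field has positive characteristic. One polynomial-time filtration of the clique complex achieves this whenever it is possible. In characteristic zero, its diagrams are determined by $\max\{k,2D\}$-FWL and by no lower level. In positive characteristic with $D\ge 2$, they are not determined by any level sublinear in the number of vertices. In no case do they subsume $(k+1)$-FWL.

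## 1 Introduction

Persistence diagrams are widely used as features in graph learning, where expressivity is usually measured against the Weisfeiler–Leman hierarchy. Horn et al. [19] showed that persistent homology is strictly more expressive than the first level of this hierarchy. For each $k\ge2$, Ballester and Rieck [3, Theorem 1] gave a filtration whose diagrams are at least as expressive as $k$-FWL. They reported a separating example for $k=2$ and left strictness for general $k$ open [3, Sections 4 and 6]. The later work known to us is empirical, or proves separations from $1$-WL and from other persistence descriptors (see Appendix A).

The question needs a restriction on the filtration. The proof in [3] stores the output of $k$-FWL in a constant filtration, and one could equally store the output of $(k+1)$-FWL or a canonical form. The gain would then owe nothing to homology. We therefore allow the filtration to use only what $k$-FWL has already computed, and determine what the homology calculation adds.

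**Contributions.** Our main result, Theorem 1, gives the best possible bounds from both sides for the clique complex filtered by $k$-FWL colours.

| Dimension of the complex | Characteristic | Highest level that the diagrams subsume | Lowest level that determines the diagrams |
|---|---|---|---|
| $D=1$ | any | $k$ | $\max\{k,2\}$ |
| $D\ge2$ | $0$ | $k$ | $\max\{k,2D\}$ |
| $D\ge2$ | $p>0$ | $k$ | none |

No other filtration computed from $k$-FWL colours reaches a higher level in either column. In particular, $k$-dimensional persistent homology is strictly more expressive than $k$-FWL for every $k$ and every field. With the customary $\mathbb Z_2$ coefficients, vertices, edges and triangles suffice for all $k$. We also find the exact level needed for each Betti number of a clique complex and for Vietoris–Rips diagrams.

**Guide for readers.** Section 2 fixes notation, and Section 3 introduces the filtrations under study. Section 4 states the results, whose limitations are discussed in Section 5. Appendix A describes earlier work and the origin of the techniques. Appendix B contains all proofs.

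## 2 Background & Notation

Graphs are finite, simple, non-empty and uncoloured. A graph invariant $I$ is *at least as expressive* as an invariant $J$ if $I(G)=I(G')$ implies $J(G)=J(G')$. It is *strictly more expressive* if, in addition, the converse implication fails.

**Topological features.** We write $\mathrm{Cl}(G)$ for the clique complex of $G$ and $\beta_j(K;\mathbb F)$ for the Betti numbers of a complex $K$ over a field $\mathbb F$.

A *generator of dimension $D$* is a map $\mathcal F\colon G\mapsto(K_G,f_G)$. Here $K_G$ is a simplicial complex of dimension at most $D$ on $V(G)$, and $f_G\colon K_G\to\mathbb R$ is monotone under inclusion. We put $f_G(\sigma)=\infty$ for $\sigma\notin K_G$. As in [3], $\mathcal F$ has *type 1* if $K_G$ is always the $D$-skeleton of $\mathrm{Cl}(G)$.

The invariant $\mathrm{PH}(\mathcal F;\mathbb F)$ assigns to $G$ the persistence diagrams, in degrees $0,\dots,D$, of the sublevel complexes $K_a=f_G^{-1}((-\infty,a])$. Points at infinity are kept and diagonal points are discarded. The diagram in degree $j$ carries the same information as the persistent Betti numbers
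$$\beta_j^{a,b}=\operatorname{rank}\bigl(\mathrm H_j(K_a;\mathbb F)\to \mathrm H_j(K_b;\mathbb F)\bigr),\qquad a\le b.$$
It has exactly $\beta_j(K_G;\mathbb F)$ points at infinity.

**Colourings.** The atomic type $\operatorname{atp}(\mathbf x)$ of a tuple of vertices records the equalities and adjacencies among its entries. For $k\ge1$ and $\mathbf x\in V(G)^k$, put $C_0(\mathbf x)=\operatorname{atp}(\mathbf x)$ and
$$C_{i+1}(\mathbf x)=\Bigl(C_i(\mathbf x),\ \{\!\{\bigl(\operatorname{atp}(\mathbf xu),C_i(\mathbf x[1\leftarrow u]),\dots,C_i(\mathbf x[k\leftarrow u])\bigr):u\in V(G)\}\!\}\Bigr),$$
where $\mathbf x[j\leftarrow u]$ has $u$ in place of the $j$th entry. The *$k$-FWL colour* of $\mathbf x$ is the sequence $(C_i(\mathbf x))_{i\ge0}$. The invariant $k$-FWL is the multiset of all colours. For $k=1$ it is equivalent to $1$-WL.

Let $\mathbf x$ in $G$ and $\mathbf x'$ in $G'$ be tuples of the same length $r\le\ell+1$. Write $\mathbf x\equiv_\ell\mathbf x'$ if they satisfy the same formulas of first-order logic with counting quantifiers and $\ell+1$ variables. For $r=0$, write $G\equiv_\ell G'$. We use only the following standard facts about this relation [6, 18].

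- **(F1)** Two $\ell$-tuples are $\equiv_\ell$-equivalent if and only if they have the same $\ell$-FWL colour. Also, $G\equiv_\ell G'$ if and only if $\ell$-FWL does not distinguish $G$ from $G'$.
- **(F2)** Equivalent tuples have the same atomic type. They stay equivalent when entries are deleted, permuted or repeated in the same way in both, within the length bound. For $k\le \ell$ and $r\le k+1$, the relation $\equiv_\ell$ implies $\equiv_k$.
- **(F3)** If $\mathbf x\equiv_\ell\mathbf x'$ and $r\le\ell$, there is a bijection $\rho\colon V(G)\to V(G')$ with $\mathbf xu\equiv_\ell\mathbf x'\rho(u)$ for all $u$.

## 3 Properties of Filtrations

The following definition expresses that a filtration knows no more than $k$-FWL does.

**Definition 1.** A generator is *$k$-determined* if $f_G(\sigma)=f_{G'}(\sigma')$ whenever some isomorphism of induced subgraphs $G[\sigma]\to G'[\sigma']$ preserves the $k$-FWL colours of all $k$-tuples from $\sigma$. These colours are computed in the whole graphs $G$ and $G'$.

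The complex need not be the clique complex, and the values may depend on the colours in any way. The class contains several filtrations from [3].

**Proposition 1.** *A $k$-determined generator is equivariant under graph isomorphisms and is $\ell$-determined for all $\ell\ge k$. In every dimension, the degree filtration is $1$-determined, and the augmented Forman–Ricci and Vietoris–Rips filtrations are $2$-determined. The generator of [3, Theorem 1] is $k$-determined.*

Our central example is the filtration of Horn et al. [19], with $k$-FWL in place of $1$-WL. Let $\iota(v)\in\mathbb N$ encode the $k$-FWL colour of $(v,\dots,v)$, using one injective encoding for all graphs. The *colour generator* $\mathcal W_{k,D}$ is the type 1 generator of dimension $D$ given by
$$f_G(\sigma)=\max_{v\in\sigma}\iota(v).$$

**Proposition 2.** *The generator $\mathcal W_{k,D}$ is $k$-determined, and its diagram in degree $0$ is at least as expressive as $k$-FWL. For fixed $k$ and $D$ and a suitable encoding, it is computable in polynomial time.*

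Proposition 2 is a minor variation on [3, Theorem 1]. The new results concern what the diagrams contain beyond this.

## 4 The Weisfeiler–Leman Hierarchy

For $k,D\ge1$ and a field $\mathbb F$, put
$$\ell^*(k,D,\mathbb F)=\begin{cases}\max\{k,2D\}&\text{if }\operatorname{char}\mathbb F=0\text{ or }D=1,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 1 (Main theorem).** *Let $k,D,\ell\ge1$ be integers and let $\mathbb F$ be a field.*

*(a) $\ell$-FWL is at least as expressive as $\mathrm{PH}(\mathcal W_{k,D};\mathbb F)$ if and only if $\ell\ge\ell^*(k,D,\mathbb F)$.*

*(b) $\mathrm{PH}(\mathcal W_{k,D};\mathbb F)$ is at least as expressive as $\ell$-FWL if and only if $\ell\le k$.*

*(c) $\mathrm{PH}(\mathcal W_{k,D};\mathbb F)$ is strictly more expressive than $k$-FWL if and only if $2D>k$, or $D\ge2$ and $\operatorname{char}\mathbb F>0$.*

*The same three statements hold for the joint invariant formed by the diagrams over $\mathbb F$ of all $k$-determined generators of dimension $D$.*

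The theorem combines four results. The first is an upper bound.

**Theorem 2.** *Let $\mathcal F$ be a $k$-determined generator of dimension $D\ge1$. If $\operatorname{char}\mathbb F=0$ or $D=1$, then $\max\{k,2D\}$-FWL is at least as expressive as $\mathrm{PH}(\mathcal F;\mathbb F)$.*

Counting the simplices of a $D$-dimensional clique complex requires only $D$-FWL. The second result shows that its homology does require twice that level.

**Theorem 3.** *For every $D\ge1$ there are graphs $G\equiv_{2D-1}G'$ on $(D+1)4^D$ vertices with the following properties. Their clique complexes are $D$-dimensional and have equally many simplices in each dimension. If $\operatorname{char}\mathbb F\ne2$ or $D=1$, then*
$$\beta_D(\mathrm{Cl}(G);\mathbb F)>\beta_D(\mathrm{Cl}(G');\mathbb F).$$

In positive characteristic there is no upper bound once triangles are filled.

**Theorem 4.** *Fix a prime $p$. For every $\ell\ge1$ there are connected graphs $G\equiv_\ell G'$ with $O_p(\ell)$ vertices, maximum degree $O(p)$ and no $4$-cliques such that, over every field $\mathbb F$ of characteristic $p$,*
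$$\beta_1(\mathrm{Cl}(G);\mathbb F)=\beta_1(\mathrm{Cl}(G');\mathbb F)+1.$$

The linear size is optimal up to the constant, since $n$-FWL identifies every graph on $n$ vertices. Ballester and Rieck observed that the original Cai–Fürer–Immerman (CFI) graphs contain no triangles, and expected cliques to matter little for type 1 filtrations. Theorems 2 and 4 show that, for $k$-determined filtrations with $k\ge2$, triangles make the difference between no gain and an unbounded one.

The last ingredient shows that this gain never covers a whole further level.

**Theorem 5.** *Let $k,D\ge1$ and let $q$ be a prime. There are graphs $G\equiv_kG'$ that $(k+1)$-FWL distinguishes, but whose diagrams coincide for every $k$-determined generator of dimension $D$ and every field of characteristic different from $q$.*

Theorems 3 and 4 concern points at infinity, whose number does not depend on the filtration function. They therefore answer the question of [3] for all type 1 generators, whether $k$-determined or not.

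**Corollary 1.** *Suppose that $2D>k$, or that $D\ge2$ and $\operatorname{char}\mathbb F>0$. Let $\mathcal F$ be any type 1 generator of dimension $D$. If $\mathrm{PH}(\mathcal F;\mathbb F)$ is at least as expressive as $k$-FWL, then it is strictly more expressive.*

The Vietoris–Rips filtration assigns to each vertex set its diameter in the shortest-path metric. The examples in [3] show that it is incomparable with $1$-WL. We can now compare it with every level.

**Corollary 2.** *Let $d\ge0$. Consider either the invariant $\beta_d(\mathrm{Cl}(G);\mathbb F)$ or the Vietoris–Rips diagrams over $\mathbb F$ in degrees $0,\dots,d$. If $\operatorname{char}\mathbb F=0$ or $d=0$, the least $\ell$ for which $\ell$-FWL determines this invariant is $2d+2$. Otherwise no such $\ell$ exists, and the Vietoris–Rips diagrams are incomparable with $\ell$-FWL for every $\ell$.*

## 5 Discussion

The coefficient field is often treated as an implementation choice. For complexes of fixed dimension at least two, it decides whether persistent homology is bounded by the Weisfeiler–Leman hierarchy at all. Over $\mathbb Z_2$, even the degree filtration separates pairs that a given level cannot.

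The results also help to attribute observed gains. In [3], Ollivier–Ricci curvature separates the rook's graph from the Shrikhande graph with $D=1$, although $2$-FWL does not. By Theorem 2, this is possible only because that filtration is itself not $2$-determined.

All our statements are worst-case statements, and we make no claim about how often such pairs occur in data. They concern one calculation of persistent homology on a complex with vertex set $V(G)$. Architectures that feed persistence information into further rounds of refinement are not covered.

# Appendix

## A Extended Literature Review

Immonen et al. [20] characterise what vertex- and edge-colour filtrations distinguish, and their descriptor is strengthened in [14, 21]. Clique-based and line-graph descriptors that exceed $1$-WL appear in [5, 25]. Motif-based filtrations are evaluated empirically in [26]. The expressivity of neural networks on complexes is studied in [1, 13].

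Our techniques come largely from finite model theory.

- The rank of a rational matrix is definable in fixed-point logic with counting; see [8]. This already yields some finite bound in Theorem 2, and the trace argument we use is standard. Our contribution is the exact level $2D$, together with the matching example of Theorem 3.
- Solvability of linear systems over finite fields is not definable in counting logic [2, 6]. Theorem 4 realises this obstruction in the first homology of a clique complex of bounded degree.
- We use the CFI construction [6] in the form of [15, 24]; see [22] for general abelian groups. Lemma 1 is the familiar argument that moves a twist away from the pebbles [6, 9, 23]. The homomorphism count in Step 1 of the proof of Theorem 5 is Roberson's argument [24].
- The rest of that proof builds on two known ideas. Linear algebra in a coprime characteristic is weak on CFI graphs [7, 16], and linear relaxations of isomorphism without sign constraints are tied to pathwidth [10, 17].

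## B Theorems & Proofs

We use basic facts on simplicial and persistent homology as presented in [12]. In particular, diagrams do not change under field extensions, so they depend only on the characteristic.

### B.1 Filtrations

**Proof of Proposition 1.** Isomorphisms preserve colours, which gives equivariance. By (F1) and (F2), a map preserving the $\ell$-FWL colours of all $\ell$-tuples also preserves the $k$-FWL colours of all $k$-tuples.

The $1$-FWL colour of a vertex determines its degree. The $2$-FWL colour of a pair determines the two degrees and the number of common neighbours. It also determines the distance, since "distance at most $r$" is expressible with three variables. The three named filtrations are functions of these quantities and of adjacency.

The generator of [3, Theorem 1] is constant on the vertices, with a value depending only on the $k$-FWL invariant of the graph. Any single colour determines this invariant, by (F1) and (F2). ∎

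**Proof of Proposition 2.** The generator is $k$-determined by construction. The smallest birth time in degree $0$ is $\min_v\iota(v)$. If the diagrams of $G$ and $G'$ agree, then some tuples $(v,\dots,v)$ and $(v',\dots,v')$ have the same colour. Hence $G\equiv_kG'$ by (F1) and (F2).

For the encoding, let $n=|V(G)|$ and run $R=2n^k$ rounds. Initially and after each round, record the sorted list of the new colours, and rename them by their ranks in that list. Let $\iota(v)$ encode $n$, all the lists, and the final name of $(v,\dots,v)$. This takes polynomial time.

Equal colours imply $G\equiv_kG'$, hence equal lists and equal codes. Conversely, the code determines $n$ and $C_R(v,\dots,v)$. For two graphs on $n$ vertices, the joint partition of their $2n^k$ tuples is stable after $R$ rounds. So equal codes imply equal colours. ∎

### B.2 The upper bound

**Proof of Theorem 2.** Let $\ell=\max\{k,2D\}$ and $G\equiv_\ell G'$. By (F1), (F2) and Definition 1, equivalent tuples of length at most $D+1$ span sets with the same filtration value, possibly $\infty$. By repeated use of (F3), for each $r\le\ell+1$ there is a bijection $V(G)^r\to V(G')^r$ that maps every tuple to an equivalent one. Hence the number $n_j(a)$ of $j$-simplices with value at most $a$ is the same for both graphs.

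*Reduction to ranks.* Work in the oriented chain complex of the full simplex on $V(G)$. Let $P_a$ be the coordinate projection onto simplices with value greater than $a$. Let $Q_b$ be the coordinate projection onto simplices with value at most $b$, where $b\in\mathbb R$. Put
$$r_j(a,b)=\operatorname{rank}(P_a\partial_jQ_b)\quad(1\le j\le D),\qquad r_0=r_{D+1}=0,$$
where $a=-\infty$ is allowed. The $j$-cycles of $K_a$ form a space of dimension $n_j(a)-r_j(-\infty,a)$. Those that bound in $K_b$ form the kernel of $P_a$ on the image of $\partial_{j+1}Q_b$. Therefore
$$\beta_j^{a,b}=n_j(a)-r_j(-\infty,a)-r_{j+1}(-\infty,b)+r_{j+1}(a,b).$$
It suffices to show that all $r_j(a,b)$ agree for $G$ and $G'$. We may compute them over $\mathbb R$. In characteristic $0$ this holds because the matrices are integral. For $D=1$ it holds because $\partial_1$ is totally unimodular.

*Traces.* Fix $j,a,b$ and declare the oriented simplices orthonormal. Put
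$$L=P_a\partial_jQ_b\partial_j^{\mathsf T}P_a .$$
This real symmetric matrix has rank $r_j(a,b)$. For a tuple $\mathbf y$, let $[\mathbf y]$ be its oriented simplex, or $0$ if an entry is repeated. If $\mathbf y$ has $j$ distinct entries, then $\partial_j^{\mathsf T}[\mathbf y]=\sum_{u\notin\mathbf y}[u\mathbf y]$. Write $(u\mathbf y)^i$ for $u\mathbf y$ with entry $i\in\{0,\dots,j\}$ deleted. Then
$$L[\mathbf y]=\sum_{u\notin\mathbf y}\sum_{i=0}^j(-1)^i\,\mathbf 1\bigl[f_G(\mathbf y)>a,\ f_G(u\mathbf y)\le b,\ f_G((u\mathbf y)^i)>a\bigr]\,[(u\mathbf y)^i].\tag{1}$$

For $j$-tuples $\mathbf x,\mathbf y$ put $\omega_m(\mathbf x,\mathbf y)=\langle[\mathbf x],L^m[\mathbf y]\rangle$. Define $L'$ and $\omega'_m$ likewise for $G'$. We claim that
$$\mathbf{xy}\equiv_\ell\mathbf x'\mathbf y'\quad\Longrightarrow\quad\omega_m(\mathbf x,\mathbf y)=\omega'_m(\mathbf x',\mathbf y').$$
For $m=0$, both sides depend only on the equalities among the entries. For the inductive step we may assume that $\mathbf y$ has distinct entries. Since $2j\le\ell$, (F3) gives a bijection $\rho$ with $\mathbf{xy}u\equiv_\ell\mathbf x'\mathbf y'\rho(u)$. Expand $\omega_{m+1}$ and $\omega'_{m+1}$ by (1). The terms indexed by $(u,i)$ and $(\rho(u),i)$ have equal coefficients. Their remaining factors agree by (F2) and induction. This proves the claim.

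Now $\operatorname{tr}L^m=\frac1{j!}\sum_{\mathbf x}\omega_m(\mathbf x,\mathbf x)$, and $\mathbf x\equiv_\ell\mathbf x'$ implies $\mathbf{xx}\equiv_\ell\mathbf x'\mathbf x'$. So $\operatorname{tr}L^m=\operatorname{tr}(L')^m$ for all $m$. The symmetric matrices $L$ and $L'$ thus have the same spectrum and the same rank. ∎

### B.3 Twisted families of graphs

Let $B$ be a connected graph with arbitrarily oriented edges, let $q$ be a prime, and put $A=\mathbb Z_q$. For $U\subseteq V(B)$, let $E(U)$ be the set of edges meeting $U$. We regard $A^{E(U)}$ as a subgroup of $A^{E(B)}$, extending by zero.

Let $\delta_v\in A^{E(v)}$ be $1$ on edges leaving $v$ and $-1$ on edges entering $v$. Put $(\operatorname{div}z)(v)=\langle\delta_v,z\rangle$ for $z\in A^{E(B)}$. The entries of $\operatorname{div}z$ sum to zero. Conversely, a vector with sum zero that is supported on a connected vertex set $H$ equals $\operatorname{div}z$ for some $z$ supported on edges inside $H$.

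**Definition 2.** A *twisted family* over $B$ consists of a graph $X$, a map $\pi\colon V(X)\to V(B)$, an action $z\mapsto\theta_z$ of $A^{E(B)}$ on $X$ by automorphisms with $\pi\theta_z=\pi$, and non-empty induced subgraphs $X_c$ for $c\in A^{V(B)}$, such that:

- **(T1)** $\theta_z$ fixes $\pi^{-1}(v)$ pointwise if $z$ vanishes on $E(v)$;
- **(T2)** $\theta_z(X_c)=X_{c+\operatorname{div}z}$;
- **(T3)** $V(X_c)\cap\pi^{-1}(v)$ depends on $c$ only through $c(v)$.

By (T2) and (T3), if $c+\operatorname{div}z-c'$ vanishes at $v$, then $\theta_z$ maps the vertices of $X_c$ over $v$ bijectively onto those of $X_{c'}$ over $v$.

A *$k$-escape map* assigns to each $U\subseteq V(B)$ with $|U|\le k$ the vertex set $H(U)$ of a component of $B-U$, subject to one condition. For every $W$ with $|W|\le k+1$, some vertex $w\notin W$ lies in $H(U)$ for all $U\subseteq W$ with $|U|\le k$. If $B$ is $(k+1)$-connected, then $H(U)=V(B)\setminus U$ is such a map.

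**Lemma 1.** *Consider a twisted family over a graph $B$ with a $k$-escape map $H$, and let $c,c'\in A^{V(B)}$.*

*(i) Let $\mathbf x$ be a $k$-tuple in $X_c$ whose entries project onto the set $U$. If $c+\operatorname{div}z-c'$ is supported on $H(U)$, then $\theta_z\mathbf x$ has the same $k$-FWL colour in $X_{c'}$ as $\mathbf x$ has in $X_c$.*

*(ii) $X_c\equiv_kX_{c'}$.*

**Proof.** For (i), we prove equality of $C_i$ by induction on $i$, for all $\mathbf x$ and $z$ at once. The case $i=0$ holds because $\theta_z$ is an automorphism of $X$ and the subgraphs are induced.

For the step, fix $v\in V(B)$ and take the vertex $w$ provided for $W=U\cup\{v\}$. The set $H(U)$ is connected and contains $w$. So we can change $z$ on edges inside $H(U)$ to obtain $z_v$ such that $c+\operatorname{div}z_v-c'$ is supported on $\{w\}$. By (T1), $\theta_{z_v}\mathbf x=\theta_z\mathbf x=:\mathbf x'$.

Since $w\ne v$, the map $u\mapsto u'=\theta_{z_v}u$ is a bijection between the vertices of $X_c$ and of $X_{c'}$ over $v$. It satisfies $\operatorname{atp}(\mathbf xu)=\operatorname{atp}(\mathbf x'u')$. Each tuple $\mathbf x[j\leftarrow u]$ projects onto a set $U'\subseteq W$ of size at most $k$, and $w\in H(U')$. By induction, $C_i(\mathbf x[j\leftarrow u])=C_i(\mathbf x'[j\leftarrow u'])$. Combining these bijections over all $v$ gives $C_{i+1}(\mathbf x)=C_{i+1}(\mathbf x')$.

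For (ii), take any $\mathbf x$. As $B$ is connected, some $z$ satisfies the hypothesis of (i). Now apply (F1) and (F2). ∎

**The CFI family.** Let $X$ have the vertices $(v,a)$ with $v\in V(B)$ and $a\in A^{E(v)}$. Join $(u,a)$ and $(v,b)$ if $uv\in E(B)$ and $a(uv)=b(uv)$. Put $\pi(v,a)=v$ and $\theta_z(v,a)=(v,a+z|_{E(v)})$. Let $X_c$ be induced by the vertices with $\langle\delta_v,a\rangle=c(v)$. Conditions (T1)–(T3) are immediate. We write
$$\Lambda_c(U)=\{a\in A^{E(U)}:\langle\delta_v,a\rangle=c(v)\text{ for all }v\in U\}.$$

Suppose that $\operatorname{char}\mathbb F\neq q$ and that $\mathbb F$ contains a primitive $q$th root of unity $\zeta$. The Fourier transform of $\alpha\colon A^{E(U)}\to\mathbb F$ is
$$\hat\alpha(t)=\sum_a\alpha(a)\zeta^{\langle t,a\rangle},\qquad t\in A^{E(U)}.$$
It is a linear bijection and turns convolutions into products. For $W\subseteq U$, the *marginal* of $\alpha$ on $W$ sends $b\in A^{E(W)}$ to the sum of $\alpha(a)$ over all $a$ with $a|_{E(W)}=b$.

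**Lemma 2.** *(i) A function $\alpha$ is supported on $\Lambda_c(U)$ if and only if $\hat\alpha(t+\delta_v)=\zeta^{c(v)}\hat\alpha(t)$ for all $t\in A^{E(U)}$ and $v\in U$.*

*(ii) The transform of the marginal of $\alpha$ on $W$ is the restriction of $\hat\alpha$ to $A^{E(W)}$.*

**Proof.** The function $t\mapsto\hat\alpha(t+\delta_v)-\zeta^{c(v)}\hat\alpha(t)$ is the transform of $a\mapsto(\zeta^{\langle\delta_v,a\rangle}-\zeta^{c(v)})\alpha(a)$. This gives (i). For $t\in A^{E(W)}$, the value $\langle t,a\rangle$ depends only on $a|_{E(W)}$. This gives (ii). ∎

### B.4 Sharpness of the upper bound

**Proof of Theorem 3.** Let $B$ have vertex set $\mathbb Z_{2D+2}$, with $i$ adjacent to all vertices other than $i$ and $i+D+1$. Its clique complex is the boundary of a cross-polytope, which is a $D$-sphere. Take the CFI family with $q=2$. Let $G=X_0$ and $G'=X_{c_1}$, where $\sum_vc_1(v)=1$. Both graphs have $(2D+2)2^{2D-1}=(D+1)4^D$ vertices.

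Any three or more vertices of $B$ induce a connected graph, so $B$ is $2D$-connected. Lemma 1 gives $G\equiv_{2D-1}G'$.

*Cliques.* A clique of $X_c$ projects injectively onto a clique $U$ of $B$. Its labels agree on shared edges, so they combine to an element of $\Lambda_c(U)$. This identifies the cliques over $U$ with $\Lambda_c(U)$, and passing to a face corresponds to restriction. Since $U\ne V(B)$, the set $\Lambda_c(U)$ is non-empty, hence a coset of $\Lambda_0(U)$. So both clique complexes have dimension $D$ and the same numbers of simplices.

*Cycles.* For $D=1$ the Betti numbers do not depend on the field. We may therefore assume $\operatorname{char}\mathbb F\ne2$ and take $\zeta=-1$.

Orient the facets of the sphere coherently, and lift orientations along $\pi$. A $D$-chain of $\mathrm{Cl}(X_c)$ is then a family of functions $\alpha_U$ supported on $\Lambda_c(U)$, one for each facet $U$. Each $(D-1)$-face $R$ of the sphere lies in exactly two facets $U,U'$, with opposite signs. The chain is thus a cycle if and only if $\alpha_U$ and $\alpha_{U'}$ have the same marginal on $R$, for every $R$.

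Put $g(U,t)=\hat\alpha_U(t)$. By Lemma 2, $\mathrm H_D(\mathrm{Cl}(X_c);\mathbb F)$ is isomorphic to the solution space of
$$g(U,t+\delta_v)=(-1)^{c(v)}g(U,t)\qquad(v\in U,\ t\in A^{E(U)}),\tag{2}$$
$$g(U,t)=g(U',t)\qquad(|U\cap U'|=D,\ t\in A^{E(U\cap U')}).\tag{3}$$
Join two unknowns if they occur in a common equation. The resulting graph does not depend on $c$. Each of its components contributes at most one dimension to the solution space, and exactly one when $c=0$. It remains to find a component that contributes nothing when $c=c_1$.

*A closed walk.* For an integer $i$, let $U_i$ be the facet $\{i,\dots,i+D\}$. Let $t_i$ be the sum of the indicator vectors of the edges $\{x,y\}$, over all integers $x<i\le y$ with $y-x\le D$. Vertices are read modulo $2D+2$, so both sequences have period $2D+2$.

In this sum $i\le y\le i+D-1$, so $t_i\in A^{E(U_{i-1}\cap U_i)}$. The sums for $i$ and $i+1$ differ exactly in the pairs with $x=i$ or $y=i$, so $t_{i+1}=t_i+\delta_i$. Equations (3) and (2) now give
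$$g(U_{i+1},t_{i+1})=g(U_i,t_{i+1})=(-1)^{c(i)}g(U_i,t_i).$$
For $c=c_1$, one full period yields $g(U_0,t_0)=-g(U_0,t_0)$. Hence $g$ vanishes on the component of $(U_0,t_0)$. ∎

### B.5 Positive characteristic

**Proof of Theorem 4.** It suffices to work over $\mathbb F=A=\mathbb Z_p$.

*The base graph.* By [4], there is $\eta\in(0,1]$ with the following property. For all large even $N$, some cubic graph $B$ on $N$ vertices has at least $\eta|S|$ edges leaving each vertex set $S$ with $|S|\le N/2$. Choose such a graph with $N>12(\ell+1)/\eta$ and $N=O(\ell)$.

Let $|W|\le\ell+1$. If every component of $B-W$ had at most $N/2$ vertices, some union $S$ of components would satisfy $N/4\le|S|\le N/2$. All edges leaving $S$ end in $W$, so $\eta N/4\le3(\ell+1)$, a contradiction. Hence $B-W$ has a unique component $H(W)$ with more than $N/2$ vertices. Since $H(W)\subseteq H(U)$ for $U\subseteq W$, this defines an $\ell$-escape map.

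*The family.* Remove the interiors of three vertex-disjoint faces from the boundary of an icosahedron, and let $\Pi$ be the barycentric subdivision of the result. It is an orientable surface bounded by three disjoint hexagons, and we fix an orientation. As a barycentric subdivision, $\Pi$ is the clique complex of its $1$-skeleton. For the same reason, the only edges between its boundary vertices are those of the hexagons.

Take disjoint copies $O_{e,x}$ of an oriented hexagon, for $e\in E(B)$ and $x\in A$. For each $v\in V(B)$, match the boundary hexagons of $\Pi$ with the three edges at $v$. Identify the one matched with $e$ with the standard hexagon, preserving orientation if $e$ leaves $v$ and reversing it otherwise. For each $a\in A^{E(v)}$, use these identifications to glue a copy $\Pi_{v,a}$ of $\Pi$ to the three hexagons $O_{e,a(e)}$.

Let $Y$ be the $1$-skeleton of the resulting complex. Let $\pi$ send $O_{e,x}$ to the tail of $e$ and the interior vertices of $\Pi_{v,a}$ to $v$. Let $\theta_z$ send $O_{e,x}$ to $O_{e,x+z(e)}$ and $\Pi_{v,a}$ to $\Pi_{v,a+z|_{E(v)}}$. Obtain $Y_c$ from $Y$ by deleting the interior vertices of every $\Pi_{v,a}$ with $\langle\delta_v,a\rangle\ne c(v)$.

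This is a twisted family, so all $Y_c$ are $\equiv_\ell$-equivalent by Lemma 1. Each $Y_c$ consists of $3pN/2$ hexagons and $p^2N$ copies of $\Pi$, and each hexagon lies in $2p$ copies. This gives the bounds on order and degree. If $e\ne e'$ share a vertex, any two hexagons $O_{e,x}$ and $O_{e',x'}$ lie in a common retained copy. Hence $Y_c$ is connected.

A clique containing an interior vertex lies in that vertex's copy of $\Pi$, and any other clique lies in a hexagon. So $\mathrm{Cl}(Y_c)$ is the union of the retained copies. It is $2$-dimensional, and its Euler characteristic does not depend on $c$.

*Second homology.* An interior edge of a copy lies in exactly two triangles, both in that copy. The triangles of a copy are connected through interior edges. Every $2$-cycle is therefore a linear combination of the fundamental chains $[\Pi_{v,a}]$. Their boundaries are
$$\partial[\Pi_{v,a}]=\sum_{e\in E(v)}\delta_v(e)\,[O_{e,a(e)}].$$
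Let $M_c$ be the matrix of this map, with rows $(e,x)$ and a column $(v,a)$ for each retained copy. Then
$$\beta_2(\mathrm{Cl}(Y_c);\mathbb F)=\dim\ker M_c=p^2N-\tfrac32pN+\dim\ker M_c^{\mathsf T}.$$
The kernel of $M_c^{\mathsf T}$ consists of the families of functions $\varphi_e\colon A\to A$ such that, at each $v$,
$$\sum_{e\in E(v)}\delta_v(e)\varphi_e(a(e))=0\quad\text{whenever}\quad\sum_{e\in E(v)}\delta_v(e)a(e)=c(v).\tag{4}$$

Let $e_1,e_2,e_3$ be the edges at $v$, and put $\psi_i(y)=\delta_v(e_i)\varphi_{e_i}(\delta_v(e_i)y)$. Condition (4) says that $\sum_i\psi_i(y_i)=0$ whenever $\sum_iy_i=c(v)$. Compare the triples $(y+1,y',y'')$ and $(y,y'+1,y'')$, where $y''=c(v)-y-y'-1$. This gives
$$\psi_1(y+1)-\psi_1(y)=\psi_2(y'+1)-\psi_2(y')\qquad\text{for all }y,y',$$
and likewise for the other pairs of indices. So the three $\psi_i$, and hence the three $\varphi_{e_i}$, are affine with a common slope.

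As $B$ is connected, $\varphi_e(x)=\lambda x+\mu(e)$ for a single $\lambda\in A$ and some $\mu\in A^{E(B)}$. For families of this form, (4) is equivalent to
$$\lambda c+\operatorname{div}\mu=0.$$
This equation can be solved for $\mu$ if and only if $\lambda\sum_vc(v)=0$. Thus $\dim\ker M_c^{\mathsf T}$ equals $\dim\ker(\operatorname{div})+1$ if $\sum_vc(v)=0$, and $\dim\ker(\operatorname{div})$ otherwise.

Take $G=Y_0$ and $G'=Y_c$ with $\sum_vc(v)=1$. Then $\beta_2$ is larger by one for $G$. Both complexes are connected and have the same Euler characteristic, so $\beta_1$ is also larger by one. ∎

### B.6 The next level is never subsumed

**Proof of Theorem 5.** Put $r=6(D+1)$ and choose $h\ge1$ with $(2h+1)^r<2^h$. Let $T$ be the complete binary tree with $2^{h+1}-1$ vertices. Obtain $B$ from $T$ by adding $k$ vertices, each adjacent to all other vertices. Then $B$ has treewidth at most $k+1$. It is also $(k+1)$-connected: deleting at most $k$ vertices leaves either one of the added vertices or exactly $T$.

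Take the CFI family over $B$ with $A=\mathbb Z_q$, and fix $c$ with $\sum_vc(v)=1$. Put $G=X_0$ and $G'=X_c$. Lemma 1 applies with $H(U)=V(B)\setminus U$, so $G\equiv_kG'$.

*Step 1: $(k+1)$-FWL distinguishes the graphs.* Composing a homomorphism $B\to X_c$ with $\pi$ gives a homomorphism $\psi\colon B\to B$. The lifts $u\mapsto(\psi(u),a_u)$ of a given $\psi$ are the solutions of the linear system
$$\langle\delta_{\psi(u)},a_u\rangle=c(\psi(u))\quad(u\in V(B)),\qquad a_u(\psi(e))=a_{u'}(\psi(e))\quad(e=uu'\in E(B)).$$
The lifts to $X_0$ are the solutions of the associated homogeneous system, so they are at least as numerous. For $\psi=\mathrm{id}$ there is a lift to $X_0$. There is none to $X_c$, since it would give $z$ with $\operatorname{div}z=c$. Hence $\hom(B,G)>\hom(B,G')$.

By Dvořák's theorem [11], $\equiv_\ell$-equivalent graphs receive equally many homomorphisms from every graph of treewidth at most $\ell$. Therefore $G\not\equiv_{k+1}G'$.

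*Step 2: a potential.* Let $\mathcal U$ be the family of non-empty sets $U\subseteq V(B)$ with $|U|\le D+1$. Put $\mathcal T=\bigcup_{U\in\mathcal U}A^{E(U)}\subseteq A^{E(B)}$. We construct $\gamma\colon\mathcal T\to A$ such that
$$\gamma(t+\delta_v)=\gamma(t)+c(v)\qquad\text{whenever }v\in U\in\mathcal U\text{ and }t\in A^{E(U)}.\tag{5}$$
For each such condition, draw an arc from $t$ to $t+\delta_v$ with weight $c(v)$. The function $\gamma$ exists provided every closed walk has weight zero, where arcs traversed backwards count negatively.

Consider a closed walk $t_0,\dots,t_m=t_0$ with $t_i=t_{i-1}+\varepsilon_i\delta_{v_i}$ and $\varepsilon_i=\pm1$. Put $s_i=\sum_{j\le i}\varepsilon_j\mathbf 1_{v_j}\in A^{V(B)}$. The weight of the walk is $\sum_vs_m(v)c(v)$. On each edge $uv$ of $B$ we have
$$(t_i-t_0)(uv)=\pm\bigl(s_i(u)-s_i(v)\bigr).\tag{6}$$
In particular, $s_m$ is constant. We show that this constant is zero.

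Suppose it is not. The sets $S_i=\{v\in V(T):s_i(v)\ne0\}$ then lead from $\emptyset$ to $V(T)$, changing by at most one vertex per step. Their sizes take all $2^{h+1}$ values $0,\dots,|V(T)|$.

On the other hand, each element of $\mathcal T$ is non-zero on at most $3(D+1)$ edges of $T$. By (6), at most $r$ edges of $T$ have exactly one endpoint in $S_i$. The indicator function of $S_i$ equals its value at the root, plus a signed sum of the indicator functions of the subtrees below these edges. Such subtrees have only $h$ possible sizes. So $|S_i|$ takes at most $2(2h+1)^r<2^{h+1}$ values, a contradiction. This proves (5).

*Step 3: compatible weights.* Let $\operatorname{char}\mathbb F\ne q$, and extend $\mathbb F$ so that it contains a primitive $q$th root of unity $\zeta$. For $U\in\mathcal U$, define $\alpha_U^+,\alpha_U^-\colon A^{E(U)}\to\mathbb F$ by
$$\widehat{\alpha_U^\pm}(t)=\zeta^{\pm\gamma(t)}.$$
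These functions have three properties.

- The function $\alpha_U^\pm$ is supported on $\Lambda_{\pm c}(U)$, by (5) and Lemma 2(i).
- For non-empty $W\subseteq U$, its marginal on $W$ is $\alpha_W^\pm$, by Lemma 2(ii).
- The convolution $\alpha_U^+*\alpha_U^-$ is the unit mass at $0$, since its transform is identically $1$.

*Step 4: an isomorphism of filtered chain complexes.* Let $\mathcal F$ be any $k$-determined generator of dimension $D$. Let $\sigma\in K_G$, put $U=\pi(\sigma)\in\mathcal U$, and let $z\in\Lambda_c(U)$. Then $\operatorname{div}z-c$ vanishes on $U$, so $\theta_z$ is an isomorphism from $G[\sigma]$ to an induced subgraph of $G'$. By Lemma 1(i), it preserves the colours of all $k$-tuples from $\sigma$. Hence $f_{G'}(\theta_z\sigma)=f_G(\sigma)$, and in particular $\theta_z\sigma\in K_{G'}$.

The same reasoning applies from $G'$ to $G$ with $z\in\Lambda_{-c}(U)$. For an oriented simplex with projection $U$, define
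$$\Phi^\pm[x_0,\dots,x_j]=\sum_{z\in\Lambda_{\pm c}(U)}\alpha_U^\pm(z)\,[\theta_zx_0,\dots,\theta_zx_j].$$
Then $\Phi^+$ maps chains of $K_G$ to chains of $K_{G'}$, and $\Phi^-$ maps in the opposite direction. Both respect every sublevel complex.

Let a face of $\sigma$ have projection $W\subseteq U$. By (T1), the action of $\theta_z$ on this face depends only on $z|_{E(W)}$. The marginal property therefore gives $\partial\Phi^\pm=\Phi^\pm\partial$. Since $\theta_z\theta_{z'}=\theta_{z+z'}$ and $\pi\theta_z=\pi$, the convolution property shows that $\Phi^+$ and $\Phi^-$ are mutually inverse. The filtered chain complexes are thus isomorphic, and all persistence diagrams coincide. ∎

### B.7 The main theorem and its corollaries

For a type 1 generator of dimension $D$, the numbers of points at infinity are the Betti numbers of the $D$-skeleton of the clique complex. Theorems 3 and 4 thus give the following statement.

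> **(∗)** Suppose that $\ell<2D$, or that $D\ge2$ and $\operatorname{char}\mathbb F>0$. Then some pair $G\equiv_\ell G'$ is distinguished by $\mathrm{PH}(\mathcal F;\mathbb F)$ for every type 1 generator $\mathcal F$ of dimension $D$.

Indeed, Theorem 4 covers the second alternative. If that alternative fails, then $\operatorname{char}\mathbb F=0$ or $D=1$, and Theorem 3 covers the first.

**Proof of Theorem 1.** For (a), sufficiency is Theorem 2. Conversely, let $\ell<\ell^*$. If $\ell<k$, then Theorem 5, applied with $\ell$ in place of $k$, gives an $\equiv_\ell$-equivalent pair that $k$-FWL distinguishes. By Proposition 2, the diagrams of $\mathcal W_{k,D}$ distinguish it too. If $\ell\ge k$, then (∗) applies.

For (b), sufficiency is Proposition 2, and necessity is Theorem 5 with any prime $q\ne\operatorname{char}\mathbb F$. Part (c) follows from (a) and (b) with $\ell=k$.

The joint invariant includes the diagrams of $\mathcal W_{k,D}$, while Theorems 2 and 5 apply to all $k$-determined generators of dimension $D$ simultaneously. So the same proof covers it. ∎

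**Proof of Corollary 1.** Apply (∗) with $\ell=k$. ∎

**Proof of Corollary 2.** Both invariants depend only on the $(d+1)$-skeleton. The constant filtration of the clique complex and the Vietoris–Rips filtration are $2$-determined. Theorem 2 with $D=d+1$ therefore gives the upper bound $2d+2$.

The Vietoris–Rips complex at scale $1$ is $\mathrm{Cl}(G)$, so its diagrams determine $\beta_d(\mathrm{Cl}(G);\mathbb F)$. It suffices to prove the lower bounds for this number.

Suppose that $\operatorname{char}\mathbb F=0$ or $d=0$. Take the pair $G\equiv_{2d+1}G'$ of Theorem 3 with $D=d+1$. The Euler characteristics agree. The numbers $\beta_j$ with $j<d$ agree by the upper bound just proved. Since $\beta_{d+1}$ differs, so does $\beta_d$.

Suppose now that $\operatorname{char}\mathbb F=p>0$ and $d\ge1$. In the family of Section B.5, add to $Y$ and to every $Y_c$ two non-adjacent vertices joined to all the others. Let every $\theta_z$ fix them, and extend $\pi$ arbitrarily. The result is again a twisted family, and each clique complex is replaced by its suspension. After $d-1$ such steps, the two graphs differ in $\beta_d$ and are still $\equiv_\ell$-equivalent by Lemma 1.

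Finally, as observed in [3], the triangle and the path on three vertices have the same Vietoris–Rips diagrams. Every $\ell$-FWL distinguishes them, which completes the proof of incomparability. ∎
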